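# Unbiased Log-Likelihood And Gradient Estimation By Capped Annealing: Optimal Variance Without Weight Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unbiased importance sampling estimators for latent variable models are guaranteed finite variance only when the weights have a second moment. That moment can be infinite, and it is always at least exponential in the Kullback-Leibler (KL) divergence from the posterior to the encoder. We construct exactly unbiased estimators of the log-likelihood and its gradient that need no such moment and no coupling of Markov chains. Let $J$ be the symmetrized KL divergence between encoder and posterior, and suppose that reversible kernels along the thermodynamic path have spectral gap at least $\gamma_*$. Without knowing $J$ or $\gamma_*$, our estimators have finite variance and expected cost $O(n)$ at every budget $n$. Once $n$ exceeds $(1+J)/\gamma_*$ by a logarithmic factor, the variance is $O((1+J)/(\gamma_*n))$ for the log-likelihood and $O(1/(\gamma_*n))$ for the gradient. We prove that both rates are optimal for black-box algorithms. More generally, we show that annealed importance sampling can be debiased at polylogarithmic overhead whenever it converges at its usual rate in Hellinger distance, with the relaxation time at the posterior entering only through a logarithm.

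## 1 INTRODUCTION

Maximum likelihood training of a latent variable model (LVM) $p_\theta(x,z)$ requires the gradient of

$$\ell=\log Z,\qquad Z=p_\theta(x)=\int p_\theta(x,z)\,\mathrm dz. \tag{1}$$

Variational methods replace $\ell$ by a lower bound built from an encoder $q$ and the weights $w=p_\theta(x,\cdot)/q$ (Burda et al., 2016), and so follow biased gradients. Shi and Cornish (2021) removed the bias with multilevel Monte Carlo (MLMC). They proved finite variance at finite expected cost when $w$ has more than two moments.

This condition is the main obstacle to the approach. For a standard variational autoencoder (VAE), it fails as soon as one encoder variance is at most $1/2$ (Section 6). When it holds, the second moment typically grows exponentially with the dimension. Shi and Cornish examined thermodynamic integration as a remedy. They showed that it cannot lower the variance when applied to the same importance samples, and they obtained weaker conditions only for a lower bound on $\ell$. They left finite variance estimation beyond importance sampling as future work.

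We show that the thermodynamic path does solve the problem, with optimal variance, when Markov kernels are run along it. Feeding annealed weights to MLMC is not enough, because their variance can be infinite for every annealing length. We instead cap each annealed weight, and recover the lost mass exactly from rare longer runs.

In Section 3, we bound the Hellinger error of annealing using spectral gaps alone, and turn any such bound into an unbiased weight of small variance. In Section 4, we derive unbiased estimators of $\ell$ and of posterior expectations. In Section 5, we prove matching upper and lower bounds on their work-variance products. Section 6 verifies the assumptions for models in which $w$ has infinite variance. All proofs are in the Appendix.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Setup and Problem Statement

Fix $x$ and $\theta$, let $\pi$ be the posterior, and write $\mu[f]=\int f\,\mathrm d\mu$. Assume $0<w<\infty$ and $Z=q[w]<\infty$. Define

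$$D=1+\mathrm{KL}(q\|\pi),\qquad J=\mathrm{KL}(q\|\pi)+\mathrm{KL}(\pi\|q)=\pi[\log w]-q[\log w].$$

We want to estimate $\ell$ and $\pi[\psi]$. By Fisher's identity, the coordinates of $\psi=\nabla_\theta\log p_\theta(x,\cdot)$ give $\nabla_\theta\ell$. The choice $\psi=-\nabla_\phi\log q_\phi$ gives the forward KL gradient for the encoder.

The thermodynamic path is $\pi_\beta\propto w^\beta q$ for $\beta\in[0,1]$. We assume that we can simulate a Markov kernel $P_\beta$ that is reversible for $\pi_\beta$. Its gap is one minus its operator norm on the mean-zero functions in $L^2(\pi_\beta)$. We write $\gamma$ for the gap of $P_1$ and $\gamma_*$ for the infimum of the gaps over $\beta$.

One unit of cost is one draw from $q$ or from a kernel, together with an evaluation of $w$. The symbol $\lesssim$ hides a constant, and $c$ denotes a positive constant. These constants are universal, except that in statements about $\psi$ they may depend on the exponent $s$ in (8).

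### 2.2 Annealed Importance Sampling

For an integer $T\ge1$, let $\beta_t=\min(t/T,1)$. A *forward run of length $T$* draws $z_0\sim q$ and $z_t\sim P_{\beta_t}(z_{t-1},\cdot)$ for $t=1,\dots,2T$. It returns the endpoint $z_{2T}$ and the weight

$$W=\prod_{t=0}^{T-1}w(z_t)^{1/T}. \tag{2}$$

This is annealed importance sampling (AIS) (Jarzynski, 1997; Neal, 2001), followed by $T$ steps at the posterior.

A *backward run from $z$* sets $z_{2T}=z$ and draws $z_{t-1}\sim P_{\beta_t}(z_t,\cdot)$ for $t=2T,\dots,1$. We write $V$ for its value of (2). Applying detailed balance at each step gives the standard identity (Crooks, 1998; Neal, 2001)

$$\mathbb E[W\,F(z_{2T},W)]=Z\,\mathbb E_{z\sim\pi}[F(z,V)],\qquad F\ge0. \tag{3}$$

Annealing alone does not repair heavy tails. If every kernel stays in place with probability at least $\eta>0$, then

$$\mathbb E[W^2]\ge\eta^{T-1}q[w^2]. \tag{4}$$

An infinite second moment then persists for every $T$.

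### 2.3 Earlier Unbiased Estimators

One family of methods debiases independent weights. It includes SUMO (Luo et al., 2020), MLMC (Blanchet and Glynn, 2015; Ishikawa and Goda, 2020; Shi and Cornish, 2021), randomized Taylor series (Chopin et al., 2024), and coupled independent Metropolis-Hastings (Middleton et al., 2019; Deligiannidis et al., 2024). Where finite variance is proved, at least two moments of the weight are assumed. By (4), AIS need not supply them.

A second family couples two Markov chains (Jacob et al., 2020). Rischard et al. (2018) combine this with thermodynamic integration to estimate $\ell$, which makes theirs the closest work in aim. Ruiz et al. (2020) use couplings for VAE gradients. These methods need an implementable coupling with controlled meeting times, and the quantitative bounds of Papp and Power (2026) assume that the coupling is contractive. A spectral gap does not itself provide such a construction.

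For AIS itself, the closest result to our Theorem 1 is due to Guo et al. (2025). They bound the annealing time of Langevin dynamics by a Wasserstein action, with a guarantee that holds with probability $3/4$. Related analyses treat discrete chains (He et al., 2026) and multimodal targets (Agarwal et al., 2026). These works do not give unbiased estimators of $\ell$.

## 3 CAPPED ANNEALED WEIGHTS

### 3.1 Definition

Fix a base length $T\ge1$. Runs at *level $k$* have length $T_k=2^kT$. A *cap* $C_k$ is the smaller of the weights of two independent forward runs at level $k$.

To form the level $k$ term, draw one forward run at level $k$, with endpoint $\zeta_k$ and weight $W_k$. Draw independent caps $C_0,\dots,C_k$. For each $j<k$, draw a backward run from $\zeta_k$ at level $j$, with weight $V_j$. These backward runs are conditionally independent given $\zeta_k$. Set

$$Y_k=\min(W_k,C_k)\,R_k,\qquad R_k=\prod_{j<k}\Big(1-\frac{C_j}{V_j}\Big)_+, \tag{5}$$

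with $R_0=1$. Let $p(k)\propto2^{-k}k^{-2}$ for $k\ge1$.

> **Algorithm 1** Capped annealed measure $\hat\mu$.
>
> **Input:** encoder $q$, weight function $w$, kernels $P_\beta$, base length $T$.
>
> 1. Generate $(\zeta_0,Y_0)$ by (5).
> 2. Sample $K\sim p$ and generate $(\zeta_K,Y_K)$ by (5), using fresh runs.
> 3. **Return** $\hat\mu=Y_0\,\delta_{\zeta_0}+\dfrac{Y_K}{p(K)}\,\delta_{\zeta_K}$ and $\hat Z=\hat\mu[1]$.

Comparing forward and backward weights comes from bidirectional Monte Carlo (Grosse et al., 2015). Dividing a target among several proposals is the principle of multiple importance sampling (Veach and Guibas, 1995). The product $R_k$ resembles the survival factor in Kac's formula (Douc et al., 2022).

#### 3.1.1 Implementation Details

The measure $\hat\mu$ is nonnegative, and $\hat Z\ge Y_0>0$. The caps are simulated, so no threshold or estimate of $Z$ has to be supplied.

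A run at level $j$ costs at most $3T_j$, and the level $k$ term uses three runs at each level $j\le k$. Since $\mathbb E[2^K]<3$, the expected cost is at most $9T+18T\,\mathbb E[2^K]\le63T$ for every model.

### 3.2 Theoretical Guarantees

We work under the following assumption. The algorithm uses none of its constants.

**Assumption A.**

(a) The evidence lower bound is finite, that is, $D<\infty$.

(b) For some $\tau\ge1$ and every $T\ge1$, a forward run of length $T$ satisfies $\mathbb E[(\sqrt{W/Z}-1)^2]\le\tau/T$.

(c) The kernel $P_1$ has gap $\gamma>0$.

The expectation in (b) is the squared Hellinger distance between the forward and backward path laws. It can be small while $W$ has infinite variance. Our first result shows that spectral gaps control it.

**Theorem 1.** *If $J<\infty$ and $\gamma_*>0$, then for every $T\ge1$,*

$$\mathbb E\big[(\sqrt{W/Z}-1)^2\big]\le\frac{J}{\gamma_*T}.$$

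*Hence Assumption A holds with $\tau=(1+J)/\gamma_*$. If $q$, $w$ and the kernels are invariant under a group of transformations, the displayed bound holds with $\gamma_*$ computed over invariant functions only.*

The next result upgrades Hellinger accuracy to a variance bound. Put

$$\Lambda=\log\Big(e+\frac{\tau+1/\gamma}{T}\Big),\qquad \varphi(y)=y^2\log^3(e+|y|).$$

**Theorem 2.** *Under Assumption A, $\mathbb E[\hat\mu[g]]=Z\pi[g]$ for every $g\in L^1(\pi)$. Moreover, for every $T\ge1$,*

$$\operatorname{Var}(\hat Z/Z)\lesssim\frac{\tau\Lambda^3}{T},\qquad \mathbb E[\varphi(\hat Z/Z-1)]\lesssim\frac{\tau\Lambda^6}{T}. \tag{6}$$

The idea is easiest to see from a posterior sample $z$. Level 0 claims a fraction $\min(1,C_0/V_0)$ of its mass, level 1 claims a fraction $\min(1,C_1/V_1)$ of the rest, and so on. By (3), $Y_k$ is the importance weight for the share of level $k$, and it never exceeds its cap.

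Each level leaves a remainder whose mean square is $O(\tau/T_k)$. One such factor just fails to offset $1/p(k)$. The extra steps at the posterior eventually decorrelate successive factors, and two factors are enough.

## 4 UNBIASED ESTIMATORS OF THE LOG-LIKELIHOOD AND OF EXPECTATIONS

### 4.1 Definition

Let $\bar\mu_n$ be the average of $n$ independent outputs of Algorithm 1. Take $F(\mu)=\log\mu[1]$ to estimate $\ell$, and $F(\mu)=\mu[\psi]/\mu[1]$ to estimate $\pi[\psi]$. We apply the antithetic single sample estimator of Blanchet and Glynn (2015), as Shi and Cornish (2021) do for ordinary weights.

Fix $N\ge1$, draw $L\sim p$, and generate $2^LN$ outputs. Return

$$F(\bar\mu_N)+\frac{\Delta_L}{p(L)},\qquad \Delta_l=F(\bar\mu_{2^lN})-\tfrac12\Big(F(\bar\mu^O_{2^{l-1}N})+F(\bar\mu^E_{2^{l-1}N})\Big), \tag{7}$$

where $O$ and $E$ mark averages over the odd and even outputs. We call the two estimators $\hat\ell$ and $\hat\pi[\psi]$. Each has expected cost at most $200NT$. Nothing is differentiated through the kernels, so the latent variables may be discrete.

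### 4.2 Theoretical Guarantees

Both variance bounds are expressed through

$$\mathcal V(\rho,H)=\frac\rho N+H^2\Big(1+\frac\rho N\Big)\log^2\Big(e+\frac\rho N\Big)\,e^{-cN/(1+\rho)}.$$

**Theorem 3.** *Under Assumption A, for every $T\ge1$ and $N\ge5$,*

$$\mathbb E[\hat\ell]=\ell,\qquad \operatorname{Var}(\hat\ell)\lesssim\mathcal V\big(\tau\Lambda^6/T,\;D\big).$$

For expectations, we assume that for some $B>0$ and integer $s\ge0$,

$$\|\psi-\pi[\psi]\|_{L^m(\pi)}\le Bm^s\quad\text{for all }m\ge1. \tag{8}$$

This condition involves only the posterior. It holds for bounded functions with $s=0$, and for functions of polynomial growth when $\pi$ has exponential tails. We allow $\psi$ to depend on auxiliary randomness, drawn independently at each atom of $\hat\mu$. In that case $\pi[\psi]$ and (8) also average over this randomness.

**Theorem 4.** *Under Assumption A and (8), for every $T\ge1$ and $N\ge4s+1$,*

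$$\mathbb E[\hat\pi[\psi]]=\pi[\psi],\qquad \operatorname{Var}(\hat\pi[\psi])\lesssim B^2\,\mathcal V\big(1+\tau\Lambda^{6+3s}/T,\;D^s\big).$$

## 5 VARIANCE ANALYSIS

### 5.1 Short Runs and Slow Mixing

Theorems 3 and 4 hold even if $T$ is far too small for AIS to work. With $T=1$ and $N=5$, the expected cost is at most a universal constant, and for bounded $\psi$,

$$\operatorname{Var}(\hat\pi[\psi])\lesssim B^2\,\tau\log^8(e+\tau+1/\gamma).$$

The same bound holds for $\hat\ell$ with $D$ in place of $B$. For large $N$, the work-variance product of $\hat\ell$ is $O(\tau\Lambda^6)$ at any $T$.

Given $\tau$, the relaxation time $1/\gamma$ appears only inside a logarithm. An exponentially slow posterior kernel therefore costs only a polynomial factor, provided annealing is accurate. By the last part of Theorem 1, this covers kernels that are slow only in moving between symmetric modes.

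### 5.2 The Optimal Work-Variance Product

For longer runs the logarithms disappear. Let $\bar\psi(z)$ be the average of $\psi$ over $T$ further steps of $P_1$ started at $z$. Then $\pi[\bar\psi]=\pi[\psi]$, and the expected cost is still at most $200NT$.

**Theorem 5.** *Assume $J<\infty$, $\gamma_*>0$, and that the nonrandom function $\psi$ satisfies (8). There is a constant $c_1$, depending only on $s$, such that if $T\ge(1+J)/\gamma_*$, $N\ge c_1\log(eT)$ and $n=NT$, then*

$$\operatorname{Var}(\hat\ell)\lesssim\frac{1+J}{\gamma_*n},\qquad \operatorname{Var}(\hat\pi[\bar\psi])\lesssim\frac{B^2}{\gamma n}.$$

One can set $N=\lceil c_1\log(eT)\rceil$ and let the budget determine $T$. The estimators are then unbiased with finite variance at every budget. Theorem 5 applies once $n\gtrsim\tau\log(e\tau)$, where $\tau=(1+J)/\gamma_*$.

### 5.3 Matching Lower Bounds

A *black-box algorithm* may evaluate $w$, draw from $q$, and draw from $P_\beta(z,\cdot)$ at adaptively chosen $\beta$ and $z$. It may randomize and stop adaptively, but has no other access to the model.

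**Theorem 6.** *Let $J_0\ge16$, $e^{-J_0/8}\le\gamma_0\le1$ and $n\ge1$. There are two instances on $\mathbb R$ with $J\le J_0$ and $\gamma_*=\gamma=\gamma_0$, in which $\psi(z)=z$ satisfies (8) with $s=1$ and a universal $B$, such that the following holds. Any black-box estimator of $\ell$ that is unbiased with expected cost at most $n$ on both instances has variance at least*

$$\frac{J_0}{64\gamma_0n}$$

*on one of them. For estimators of $\pi[\psi]$, the corresponding bound is $1/(16\gamma_0n)$.*

In this range of parameters, the best worst-case work-variance products are therefore of order $J/\gamma_*$ for $\ell$ and $1/\gamma$ for expectations.

An estimator based on ordinary importance samples never calls a kernel, so Theorem 6 applies to it with $\gamma_0=e^{-J_0/8}$. Its worst-case product for $\ell$ is at least $J_0e^{J_0/8}/64$. With rapidly mixing kernels, our improvement over all such estimators is exponential.

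## 6 EXAMPLES

**Proposition 7.** *Let $z\in\mathbb R^d$ and $-\log p_\theta(x,z)=U(z)+U'(z)$, where $\sup U'-\inf U'\le b$. Assume that the Hessians of $U$ and $-\log q$ lie between $\kappa_1I$ and $\kappa_2I$, with $\kappa_1>0$. Let $P_\beta$ be lazy random walk Metropolis with $\mathcal N(0,(\kappa_2d)^{-1}I)$ increments. Then $J<\infty$, every $\psi$ of polynomial growth satisfies (8), and*

$$\gamma_*\gtrsim\frac{e^{-b}\kappa_1}{\kappa_2d}.$$

### 6.1 Linear Gaussian Model

The linear Gaussian example of Shi and Cornish (2021) has posterior covariance $\frac12I$. Take an encoder with the correct mean and covariance $\sigma^2I$. Their choice $\sigma^2=2/3$ gives $q[w^2]/Z^2=(16/15)^{d/2}$, and $\sigma^2=1/4$ gives $q[w^2]=\infty$.

In both cases $J\le d/4$ and $\gamma_*\gtrsim1/d$. Theorem 5 gives work-variance products of $O(d^2)$ for $\ell$ and $O(d)$ for each coordinate of its gradient.

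### 6.2 Variational Autoencoders

Take a standard normal prior, a diagonal Gaussian encoder, and a Bernoulli decoder with tanh hidden layers, as in Burda et al. (2016). Then $U'=-\log p_\theta(x|z)$ is bounded. A Gaussian integral shows that $q[w^2]=\infty$ whenever some encoder variance is at most $1/2$. By (4), AIS with lazy kernels then has infinite variance at every length.

Proposition 7 applies at every value of $(\theta,\phi)$. Our estimators of the log-likelihood, its gradient and the forward KL gradient are thus unbiased with finite variance throughout the parameter space. The factor $e^{-b}$ is pessimistic for deep decoders, and the variance bounds hold with the actual values of $\tau$ and $\gamma$.

## 7 CONCLUSION

Exact likelihood gradients do not require well-behaved importance weights. A finite symmetrized KL divergence and spectral gaps along the thermodynamic path suffice. The optimal work-variance product for the log-likelihood is then linear in that divergence, and it is attained without couplings or knowledge of the gaps.

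Our results are theoretical, and we have not optimized the constants. We do not know which powers of $\Lambda$ are necessary for short runs. The lower bounds do not cover algorithms that exploit the internal structure of the model.

## APPENDIX

Multiplying $w$ by a constant multiplies $\hat\mu$ by the same constant. In Appendices A to C we therefore take $Z=1$.

### A Proof of Theorem 1

We follow the square roots of the tempered densities, a viewpoint familiar from quantum simulated annealing (Somma et al., 2008).

For $0\le t\le T$, let $u_t=(\mathrm d\pi_{t/T}/\mathrm dq)^{1/2}$. This is a unit vector in $L^2(q)$, and $u_0=1$. Define $M_tf=u_tP_{t/T}(f/u_t)$. Multiplication by $u_t$ is unitary from $L^2(\pi_{t/T})$ to $L^2(q)$. So $M_t$ is self-adjoint, fixes $u_t$, and has norm at most $\lambda=1-\gamma_*$ on $u_t^\perp$.

Since $\sqrt W=\prod_{t=1}^Tu_t(z_{t-1})/u_{t-1}(z_{t-1})$, the Markov property gives

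$$\mathbb E\sqrt W=\langle u_0,M_1\cdots M_{T-1}u_T\rangle=\langle M_T\cdots M_1u_0,u_T\rangle.$$

Write $M_t\cdots M_1u_0=a_tu_t+e_t$ with $e_t\perp u_t$. Then $a_0=1$, $e_0=0$, $0\le a_t\le1$ and $a_T=\mathbb E\sqrt W$.

Put $c_t=\langle u_{t-1},u_t\rangle$ and $\sigma_t=\sqrt{1-c_t^2}$. Projecting $a_{t-1}u_{t-1}+e_{t-1}$ onto $u_t$ and onto $u_t^\perp$ gives

$$a_t\ge a_{t-1}-(1-c_t)-\sigma_t\|e_{t-1}\|,\qquad \|e_t\|\le\lambda(\sigma_t+\|e_{t-1}\|).$$

Hence $\|e_{t-1}\|\le\sum_{j<t}\lambda^{t-j}\sigma_j$. Apply Cauchy-Schwarz at each lag $t-j$, and use $\sigma_t^2\le2(1-c_t)$:

$$1-a_T\le\sum_t(1-c_t)+\frac{\lambda}{1-\lambda}\sum_t\sigma_t^2\le\frac2{\gamma_*}\sum_t(1-c_t).$$

By Jensen's inequality, $-2\log c_t$ is at most each of the two KL divergences between $\pi_{(t-1)/T}$ and $\pi_{t/T}$. Averaging the two bounds,

$$1-c_t\le-\log c_t\le\frac{\pi_{t/T}[\log w]-\pi_{(t-1)/T}[\log w]}{4T}.$$

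These integrals are finite because $J<\infty$ and $w^\beta\le1+w$. The right side sums to $J/(4T)$. Therefore $\mathbb E(\sqrt W-1)^2=2(1-a_T)\le J/(\gamma_*T)$.

In the symmetric case, every vector in this argument is invariant, so only the gap on invariant functions is used. ∎

### B Proof of Theorem 2

Put $r=\tau/T$. Let $\Pi$ be the following law. Draw $z\sim\pi$, conditionally independent backward weights $V_0,V_1,\dots$ from $z$ at all levels, and independent caps $C_0,C_1,\dots$. Define $R_k$ by (5).

In both Algorithm 1 and $\Pi$, the pair $(C_k,R_k)$ depends on the level $k$ path only through its endpoint, and in the same way. So (3) gives, for $F\ge0$,

$$\mathbb E[W_kF(\zeta_k,W_k,C_k,R_k)]=\mathbb E_\Pi[F(z,V_k,C_k,R_k)]. \tag{9}$$

This remains true if $F$ also depends on independent auxiliary randomness.

**Step 1: the unclaimed mass.** Let $f_j(z)=\mathbb E_\Pi[(1-C_j/V_j)_+^2\mid z]\in[0,1]$. By conditional independence,

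$$\eta_k:=\mathbb E_\Pi[R_k^2]=\pi\Big[\prod_{j<k}f_j\Big].$$

Let $W$ and $W'$ be independent level $j$ forward weights. By (3) and Assumption A(b),

$$\mathbb E_\Pi\big(1-\sqrt{W'/V_j}\big)^2=\mathbb E\big(\sqrt W-\sqrt{W'}\big)^2=2\operatorname{Var}\sqrt W\le2r2^{-j}.$$

The cap is a minimum of two such weights, and $(1-y)_+\le2|1-\sqrt y|$. Hence $\pi[f_j]\le16r2^{-j}$.

A backward run begins with $T_j$ steps of $P_1$ that do not enter its weight. So $f_j=P_1^{T_j}g_j$ for some $0\le g_j\le1$ with $\pi[g_j]=\pi[f_j]$. It follows that

$$\|f_j-\pi[f_j]\|_{L^2(\pi)}\le e^{-\gamma T_j}\pi[f_j]^{1/2}.$$

For $k\ge1$ we have $\eta_k\le\pi[f_{k-1}]$. For $k\ge2$ we also have

$$\eta_k\le\pi[f_{k-1}f_{k-2}]\le\pi[f_{k-1}]\pi[f_{k-2}]+e^{-\gamma T_{k-1}}\big(\pi[f_{k-1}]\pi[f_{k-2}]\big)^{1/2}.$$

Since $e^{-y}\le1/y$ and $e^\Lambda=e+r+1/(\gamma T)$, these bounds give $\eta_k\lesssim r2^{-k}\min(1,e^\Lambda2^{-k})$ for all $k\ge1$. For each fixed $i\ge0$, with a constant depending on $i$, we conclude that

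$$\sum_{k\ge1}2^kk^i\eta_k\lesssim r\Lambda^{i+1}. \tag{10}$$

**Step 2: unbiasedness.** For $g\ge0$, (9) gives

$$\mathbb E[Y_kg(\zeta_k)]=\mathbb E_\Pi[\min(1,C_k/V_k)R_kg(z)]=\mathbb E_\Pi[(R_k-R_{k+1})g(z)].$$

The sequence $R_k$ is nonincreasing and $\eta_k\to0$, so $R_k\to0$ almost surely under $\Pi$. Summing over $k\ge0$ yields $\mathbb E\hat\mu[g]=\pi[g]$. Linearity extends this to $L^1(\pi)$.

**Step 3: moments.** The function $\varphi$ satisfies

$$\varphi(y+y')\lesssim\varphi(y)+\varphi(y'),\qquad \varphi(yy')\le8\varphi(y)\varphi(y'),\qquad \varphi(Ry)\le R^2\varphi(y)\quad(0\le R\le1).$$

Also $\varphi(\min(W_k,C_k))\le W_kC_k\log^3(e+C_k)$. The square of a cap is at most the product of two independent weights of mean one. So $\mathbb E[C_k^2]\le1$ and $\mathbb E[C_k\log^3(e+C_k)]\lesssim1$. By (9), for any constant $y$,

$$\mathbb E\varphi\big(yY_kg(\zeta_k)\big)\lesssim\varphi(y)\,\mathbb E_\Pi[R_k^2\varphi(g(z))]. \tag{11}$$

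Since $p(k)\varphi(1/p(k))\lesssim2^kk^5$, this gives

$$\mathbb E\varphi\Big(\frac{Y_Kg(\zeta_K)}{p(K)}\Big)\lesssim\sum_{k\ge1}2^kk^5\,\mathbb E_\Pi[R_k^2\varphi(g(z))]. \tag{12}$$

For $g=1$, the right side is $\lesssim r\Lambda^6$ by (10).

The term $Y_0$ is the minimum of three independent forward weights $W^{(1)}=W_0,W^{(2)},W^{(3)}$. On $\{Y_0\le4\}$, we have $\varphi(Y_0-1)\lesssim\sum_i(\sqrt{W^{(i)}}-1)^2$. On $\{Y_0>4\}$, we have $W_0\le4(\sqrt{W_0}-1)^2$, and so

$$\varphi(Y_0-1)\le4(\sqrt{W_0}-1)^2\,C_0\log^3(e+C_0).$$

Thus $\mathbb E\varphi(Y_0-1)\lesssim r$, which proves the second bound in (6). Repeating this step with $y^2$ in place of $\varphi(y)$ replaces $k^5$ by $k^2$, and proves the first. ∎

### C Proofs of Theorems 3 and 4

We treat both theorems together. In Theorem 4, assume without loss of generality that $\pi[\psi]=0$ and $B=1$. The target is then zero in both cases.

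Let $(\rho,H)$ be the arguments of $\mathcal V$ in the relevant theorem. Write $X=\hat Z-1$, and let $G=X$ for Theorem 3 and $G=\hat\mu[\psi]$ for Theorem 4. Both have mean zero by Theorem 2. Bars denote averages of $n$ independent copies. Put $S_n=F(\bar\mu_n)$ and $\log_-y=\max(0,-\log y)$.

**Lemma 8.** $\mathbb E\varphi(X)+\mathbb E\varphi(G)\lesssim\rho$.

*Proof.* By Theorem 2, only $G=\hat\mu[\psi]$ remains. Markov's inequality and (8) give $\pi(|\psi|>e(4k)^s)\le e^{-4k}$. Split at this threshold, and use $\varphi(y)\lesssim1+|y|^3$ and Cauchy-Schwarz:

$$\mathbb E_\Pi[R_k^2\varphi(\psi)]\lesssim k^{3s}\eta_k+e^{-2k}.$$

By (12) and (10), the level $K$ term contributes $\lesssim r\Lambda^{6+3s}+1$. By (11), the level 0 term contributes $\lesssim\pi[\varphi(\psi)]\lesssim1$. ∎

**Lemma 9.** *A forward weight of any length satisfies $\mathbb E\log_-W\le D$.*

*Proof.* For $1\le t\le T$, let $A_t=t^{-1}\sum_{i<t}\log w(z_i)$. Invariance of the kernels gives, by induction,

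$$\mathbb E[e^{(t/T)A_t}g(z_t)]=q[w^{t/T}g],\qquad g\ge0.$$

Taking $g=1$ shows that $A_t$ has an integrable positive part. Taking $g=w^{-t/T}$ shows that $\xi_t=A_t-\log w(z_t)$ satisfies $\mathbb Ee^{(t/T)\xi_t}=1$. So $\xi_t$ has an integrable positive part and $\mathbb E\xi_t\le0$.

Now $A_{t+1}=A_t-\xi_t/(t+1)$, and $A_1$ is integrable with mean $1-D$. By induction, each $A_t$ is integrable with mean at least $1-D$. Since $A_T=\log W$ and $\mathbb E(\log W)_+\le\mathbb EW=1$, the claim follows. ∎

**Lemma 10.** $\mathbb E[S_n^4]\lesssim H^4$ *for all $n\ge N$.*

*Proof.* Since $\hat Z\ge Y_0$, Lemma 9 and a union bound give $\mathbb P(\log_-\hat Z>y)\le3D/y$.

For an integer $a\ge1$, the function $(\log_-)^a$ is convex. By exchangeability and Jensen's inequality, $\mathbb E(\log_-\bar Z_n)^a$ is therefore nonincreasing in $n$. Moreover,

$$\log_-\bar Z_{a+1}\le\log(a+1)+\min_{i\le a+1}\log_-\hat Z_i,$$

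and this minimum exceeds $y$ with probability at most $(3D/y)^{a+1}$. With a constant depending on $a$, we obtain

$$\mathbb E(\log_-\bar Z_n)^a\lesssim D^a\qquad(n\ge a+1). \tag{13}$$

For Theorem 3, use $a=4$ together with $(\log y)_+^4\lesssim y$. For Theorem 4 with $s=0$, we have $|S_n|\le1$.

Suppose $s\ge1$. For $m\ge1$, Jensen's inequality gives $|S_n|^m\le\bar\mu_n[|\psi|^m]/\bar Z_n$. The numerator has mean at most $m^{sm}$, by Theorem 2 and (8). Hence

$$\mathbb P(|S_n|>e^2m^s)\le e^{-m}+\mathbb P(\log_-\bar Z_n>m).$$

Integrate against $m^{4s-1}\mathrm dm$ over $m\ge1$, and apply (13) with $a=4s$. ∎

**The remainder.** Let $Q_n=S_n-\bar G_n$ and $\chi(y)=\min(y^2,y^4)$. In the two cases,

$$Q_n=\log(1+\bar X_n)-\bar X_n\qquad\text{or}\qquad Q_n=-\frac{\bar G_n\bar X_n}{1+\bar X_n}.$$

In both, $Q_n^2\lesssim\chi(\bar X_n)+\chi(\bar G_n)$ on $\{\bar Z_n\ge1/2\}$, and $|Q_n|\le|S_n|$ on $\{\bar Z_n<1/2\}$.

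A Chernoff bound, using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives

$$\mathbb P(\bar Z_n<1/2)\le\exp\big(-n/(8\mathbb E\hat Z^2)\big),\qquad\text{where }\mathbb E\hat Z^2\lesssim1+\rho.$$

Next, split $G$ into its parts on $\{|G|\le n\}$ and $\{|G|>n\}$, and center each part. Use $\chi(y+y')\lesssim y^4+y'^2$. Computing the fourth moment of the first average and the variance of the second gives

$$\mathbb E\chi(\bar G_n)\lesssim(\mathbb EG^2/n)^2+n\,\mathbb E\chi(G/n).$$

The same holds for $X$. With Lemmas 8 and 10 and Cauchy-Schwarz, we obtain for $n\ge N$

$$\mathbb EQ_n^2\lesssim\frac{\rho^2}{n^2}+n\,\mathbb E[\chi(X/n)+\chi(G/n)]+H^2e^{-2cn/(1+\rho)}. \tag{14}$$

**Summation.** Put $y=\rho/N$ and $n_l=2^lN$. Let $l_0$ be the least $l\ge0$ with $2^l\ge y$. We sum the three terms of (14) at $n=n_l$ over $l\ge l_0$, with weights $2^l(l+1)^2$.

The first term contributes $\lesssim y^22^{-l_0}(l_0+1)^2\lesssim y\log^2(e+y)$.

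The second contributes $\lesssim y$, by Lemma 8 and the bound

$$\sum_{l\ge0}2^l(l+1)^2n_l\,\chi(v/n_l)=\frac{v^2}N\sum_{l\ge0}(l+1)^2\min(1,v^2/n_l^2)\lesssim\frac{\varphi(v)}N.$$

For the third, note that $e^{-2cn_l/(1+\rho)}\le e^{-cN/(1+\rho)}e^{-c2^l/(1+y)}$. Its contribution is therefore $\lesssim H^2(1+y)\log^2(e+y)e^{-cN/(1+\rho)}$.

If $y\le1$, then $y\log^2(e+y)\lesssim y$. If $y>1$, then $e^{-cN/(1+\rho)}\ge e^{-c}$, so $H^2y\log^2(e+y)\lesssim\mathcal V(\rho,H)$. Since $H\ge1$, in both cases

$$\sum_{l\ge l_0}2^l(l+1)^2\,\mathbb EQ_{n_l}^2\lesssim\mathcal V(\rho,H). \tag{15}$$

The second moment of (7) is at most $2\mathbb ES_N^2+2\sum_{l\ge1}\mathbb E\Delta_l^2/p(l)$. The linear terms cancel in $\Delta_l$, so

$$\mathbb E\Delta_l^2\lesssim\mathbb EQ_{n_l}^2+\mathbb EQ_{n_{l-1}}^2.$$

Thus (15) controls all levels $l>l_0$.

If $y\le1$, then $l_0=0$, and the only other term is $\mathbb ES_N^2\lesssim y+\mathbb EQ_N^2$. If $y>1$, Lemma 10 bounds $\mathbb ES_N^2$ and the levels $l\le l_0$ together by a constant times $H^2y\log^2(e+y)$. The second moment is therefore $\lesssim\mathcal V(\rho,H)$.

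In particular, (7) is integrable, and its mean telescopes to $\lim_l\mathbb ES_{n_l}$. This limit is zero, since $S_n\to0$ almost surely and $S_n$ is bounded in $L^4$. ∎

### D Proof of Theorem 5

We first show that $\bar\psi$ satisfies (8) with exponent $s+2$ and constant $\lesssim B/\sqrt{\gamma T}$. Assume $\pi[\psi]=0$. It suffices to prove, for $m\ge2$,

$$\|\bar\psi\|_m\lesssim m^{3/2}\|\psi\|_m/\sqrt{\gamma T}. \tag{16}$$

Let $j=\lceil m/\gamma\rceil\le2m/\gamma$. If $T<j$, then (16) follows from $\|\bar\psi\|_m\le\|\psi\|_m$.

Otherwise, let $P=P_1^j$. The operator $P-\pi$ has norm at most $e^{-m}$ on $L^2(\pi)$ and at most 2 on $L^\infty(\pi)$. By the Riesz-Thorin theorem, its norm on $L^m(\pi)$ is at most $2e^{-2}<1/2$. So $g=\sum_{i\ge0}P^i\psi$ satisfies $\psi=g-Pg$ and $\|g\|_m\le2\|\psi\|_m$.

Split the $T$ terms of the stationary average into $j$ residue classes, each of size at most $2T/j$. Within a class, the sum consists of two boundary terms and a martingale whose increments have $L^m$ norm at most $4\|\psi\|_m$. By Burkholder (1988), the $L^m$ norm of a martingale is at most $m-1$ times that of its square function. Each class therefore has norm $\lesssim m\sqrt{T/j}\,\|\psi\|_m$. Adding the classes and dividing by $T$ proves (16).

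By Theorem 1 we may take $\tau=(1+J)/\gamma_*$. Then $D$, $1/\gamma$ and $\tau$ are all at most $T$, so $\Lambda\lesssim1$. Theorems 3 and 4 give

$$\operatorname{Var}(\hat\ell)\lesssim\frac\tau{NT}+T^2e^{-cN},\qquad \operatorname{Var}(\hat\pi[\bar\psi])\lesssim\frac{B^2}{\gamma T}\Big(\frac1N+T^{2s+4}e^{-cN}\Big).$$

For $c_1$ large enough, the conditions on $N$ in those theorems hold, and $T^{2s+4}e^{-cN}\le1/(NT)$. ∎

### E Proof of Theorem 6

We use a two-point argument. Let $a=\sqrt{J_0}\ge4$, $w(z)=e^{az}$ and $f(z)=(z-a/2)_+$. Choose $0<\epsilon\le1$ with $n\gamma_0\epsilon^2\le1$.

The first instance has $q=\mathcal N(0,1)$, so $\pi_\beta=\mathcal N(\beta a,1)$ and $J=a^2$. The second has $q'\propto qe^{-\epsilon f}$, so $\pi'_\beta\propto\pi_\beta e^{-\epsilon f}$. In each instance, the kernel stays in place with probability $1-\gamma_0$ and otherwise draws from the tempered target. All gaps equal $\gamma_0$. Both posteriors are 1-strongly log-concave, which gives (8).

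**Separation.** Integration by parts gives

$$\pi'_\beta[z]=\beta a-\epsilon\,\pi'_\beta(z>a/2).$$

This probability increases with $\beta$, so $J'=a(\pi'[z]-q'[z])\le a^2$. Since $z-f(z)$ is nondecreasing, $\pi'$ stochastically dominates $\mathcal N(a-\epsilon,1)$. Thus $\pi'(z>a/2)\ge1/2$, and

$$\pi[z]-\pi'[z]\ge\epsilon/2. \tag{17}$$

As $f$ is 1-Lipschitz, Gaussian concentration gives

$$\mathrm{KL}(\pi_\beta\|\pi'_\beta)=\epsilon\pi_\beta[f]+\log\pi_\beta[e^{-\epsilon f}]\le\epsilon^2/2. \tag{18}$$

Using (18), Jensen's inequality, $\pi[f]\ge a/2$ and $q[f]\le1/2$,

$$\ell-\ell'=\log q[e^{-\epsilon f}]-\log\pi[e^{-\epsilon f}]\ge\epsilon\big(\pi[f]-q[f]\big)-\frac{\epsilon^2}2\ge\frac{\epsilon a}4. \tag{19}$$

**Information.** By (18) and convexity, the responses to any kernel call differ by at most $\gamma_0\epsilon^2/2$ in KL divergence. The same bound holds for a draw from the encoder, because

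$$\mathrm{KL}(q\|q')\le\epsilon^2q[f^2]/2,\qquad q[f^2]\le e^{-a^2/8}\le\gamma_0.$$

Evaluations of $w$ carry no information. By the chain rule, the KL divergence between the laws of the stopped transcripts is at most $n\gamma_0\epsilon^2/2\le1/2$. The same bound holds for their squared Hellinger distance $h^2=\int(\sqrt{\mathrm d\mathbb P}-\sqrt{\mathrm d\mathbb P'})^2$.

Suppose an estimator has means differing by $\delta$, and variance at most $v$ on both instances. Center it at the midpoint of the two means. Cauchy-Schwarz gives $\delta^2\le h^2(4v+\delta^2)$, and hence

$$v\ge\frac{\delta^2}{4n\gamma_0\epsilon^2}.$$

Substituting (19) and (17) proves the two bounds. ∎

### F Proof of Proposition 7

Both $q$ and $\pi$ have Gaussian tails, and $\log w$ grows at most quadratically. This gives $J<\infty$ and (8).

Let $\nu_\beta\propto q^{1-\beta}e^{-\beta U}$. The Hessian of $-\log\nu_\beta$ lies between $\kappa_1I$ and $\kappa_2I$. For such a target, random walk Metropolis with the stated increments has spectral gap at least a universal constant times $\kappa_1/(\kappa_2d)$ (Andrieu et al., 2024, Theorem 1).

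We transfer this to $\pi_\beta$ by the perturbation argument of Holley and Stroock (1987). For some $\alpha>0$, we have $\alpha\le\pi_\beta/\nu_\beta\le\alpha e^b$. With target $\nu$ and symmetric proposal density $k$, the Metropolis Dirichlet form is

$$\tfrac12\iint\min(\nu(z),\nu(z'))\,k(z,z')\,(g(z)-g(z'))^2\,\mathrm dz\,\mathrm dz'.$$

Replacing $\nu_\beta$ by $\pi_\beta$ multiplies this form by at least $\alpha$, and multiplies $\operatorname{Var}(g)$ by at most $\alpha e^b$. The Poincaré constant therefore worsens by at most a factor $e^b$. Holding with probability $1/2$ halves the Dirichlet form and makes the operator nonnegative, which gives the stated bound on $\gamma_*$. ∎
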